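# Sharp Accuracy Conditions for Last-Iterate Stationarity of the Inexact Stochastic Three Points Method and Their Application to Steady-State Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inexact Stochastic Three Points method (ISTP) of Grapiglia uses stepsizes $D/\sqrt{k+1}$ and function values with errors $\mathcal O(\delta_k)$, where $\delta_k$ is proportional to $1/(k+1)$. Its guarantee concerns the best iterate. Keeping these stepsizes, we determine which strictly decreasing tolerances $\delta_k$ ensure that $\nabla f(u_k)\to0$ almost surely, for every oracle and every coercive objective whose gradient is Lipschitz continuous and bounded away from zero at infinity. With $n\le2$ variables, the necessary and sufficient condition is $\sqrt k\,\delta_k\to0$. With $n\ge3$ variables it is $\sum_k\delta_k<\infty$, which the tolerances of ISTP violate. More generally, under Hölder smoothness of order $\nu\ge2$, the first condition applies if $\nu\ge n$ and the second if $\nu<n$. The failure also occurs in steady-state optimization. Given $n\ge3$ and any parameters of ISTP, we construct a continuously differentiable cost for the linear system $x_{t+1}=(x_t+u)/2$ on which the warm-started method, with any prescribed probability below one, has bounded iterates and gradient norm at least $1/2$ infinitely often.

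## 1 Introduction

The Stochastic Three Points (STP) method [3] minimizes $f:\mathbb R^n\to\mathbb R$ by comparing the current point with two opposite random perturbations of it. Grapiglia [6] adapted it to oracles whose error is at most $C\delta$, where the user chooses $\delta$ and does not know $C$. With stepsizes $D/\sqrt{k+1}$ and tolerances $\delta_k$ of order $1/k$, the resulting method, ISTP, satisfies

$$\min_{k<T}E\big(\|\nabla f(u_k)\|\big)=\mathcal O\big(\sqrt n\,\ln(T)/\sqrt T\big).\tag{1}$$

Related bounds for time-varying problems appear in [12]. In high dimension only the logarithm in (1) can be improved, since $\Omega(n\epsilon^{-2})$ evaluations are needed to find an $\epsilon$-stationary point even with exact values [14].

A different question is whether the minimum over $k$ can be dropped. It matters in steady-state optimization, where every iterate is applied to a running system. With exact values and suitable stepsizes, STP satisfies $\nabla f(u_k)\to0$ almost surely [5]. Results of this type for inexact methods, such as [4], use the summability of the possible increases of $f$. The tolerances of ISTP just fail to be summable.

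In this paper, we find the exact conditions. We keep the stepsizes of [6] and consider strictly decreasing tolerances. The objectives are coercive, have a Lipschitz gradient bounded away from zero at infinity, and have Hölder smoothness of order $\nu\ge2$, where $\nu=2$ imposes nothing further. Then $\nabla f(u_k)\to0$ almost surely for all objectives, oracles and starting points precisely in the following cases (Theorem 4.5).

| Smoothness | Special case $\nu=2$ | Necessary and sufficient condition |
|---|---|---|
| $\nu\ge n$ | $n\le2$ | $\sqrt k\,\delta_k\to0$ |
| $\nu<n$ | $n\ge3$ | $\sum_k\delta_k<\infty$ |

In the second case, one objective defeats all nonsummable strictly decreasing tolerances. Started at a global minimizer and given a suitable deterministic oracle, the method with high probability climbs to a higher level and falls back infinitely often. Moreover, $E(\|\nabla f(u_k)\|)$ does not tend to zero.

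As an application, we show that for $n\ge3$ the warm-started oracle of [6] can produce the same cycling on the system $x_{t+1}=(x_t+u)/2$, with a cost constructed for the given parameters (Theorem 5.2). For tolerances of order $1/k$ that change only by halving, the cycling disappears if the state is reset before each evaluation (Corollary 5.3).

Our sufficiency proof adapts a classical argument from stochastic approximation based on Sard's theorem [2], which we use in the sharp form of Bates [1]. Our objective is a variant of Whitney's function that is not constant on a connected critical set [13]. Hurley [8] showed that gradient flows can have chain recurrent points that are not critical. This qualitative fact does not tell how fast the perturbations may vanish, or whether errors in function values can generate them. The new step here is to convert a fixed fraction of the total permitted error into ascent, which gives the exact threshold. One of our oracles resembles the flashing ratchets of physics [10]. Other nonconvergence results concern the subgradient method [11], mini-batch methods [9], and probabilistic direct search with exact values [7].

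Section 2 proves the sufficient conditions. Section 3 shows how small errors can steer the iterates. Section 4 builds the counterexample and completes the characterization, and Section 5 treats steady-state optimization.

## 2 The Method and its Convergence Analysis

We study the minimization of $f:\mathbb R^n\to\mathbb R$ under the assumptions of [6]:

**A1.** $f$ attains its minimum.

**A2.** $\nabla f$ is Lipschitz continuous with constant $L$.

**A3.** For some $C>0$, every oracle call with arguments $(u,\delta)$ returns a number $f_\delta(u)$ with $|f_\delta(u)-f(u)|\le C\delta$.

The returned number may depend on earlier calls, as it does in the application in [6]. The oracle is *memoryless* if this number is a deterministic function of $(u,\delta)$. Some statements also use:

**A∞.** $f$ is coercive and $\liminf_{\|u\|\to\infty}\|\nabla f(u)\|>0$.

For $\nu>1$, we write $f\in\mathcal C^\nu$ if the derivatives of order $\lceil\nu\rceil-1$ exist and are locally Hölder continuous with exponent $\nu-\lceil\nu\rceil+1$. Thus A2 implies $f\in\mathcal C^2$. We denote closed balls by $\mathbb B(u,\rho)$, coordinate vectors by $e_1,\dots,e_n$, and the first coordinate of $u$ by $u^{(1)}$.

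**Algorithm 1.** ISTP with general tolerances

**Step 0.** Choose $u_0\in\mathbb R^n$, $D>0$ and a positive nonincreasing sequence $\{\delta_k\}$. Set $k:=0$.

**Step 1.** Set $\alpha_k=D/\sqrt{k+1}$ and draw $s_k\sim\mathcal N(0,\frac1nI)$ independently of the past.

**Step 2.** Call the oracle with tolerance $\delta_k$ at $u_k$, $u_k+\alpha_ks_k$ and $u_k-\alpha_ks_k$, in this order.

**Step 3.** Let $u_{k+1}$ be one of these points with the smallest returned value. Set $k:=k+1$ and go to Step 1.

The method of [6] is the case

$$\delta_k=\frac{\hat LD^2}{4\hat C(k+1)},\tag{2}$$

with parameters $\hat L,\hat C>0$. By A3,

$$f(u_{k+1})\le\min\{f(u_k),f(u_k+\alpha_ks_k),f(u_k-\alpha_ks_k)\}+2C\delta_k.\tag{3}$$

We group the iterations into *blocks* $I_i=\{k_i,\dots,k_{i+1}-1\}$, where

$$k_0=0,\qquad k_{i+1}=k_i+N_i,\qquad N_i=2\lceil\ln^2(k_i+2)\rceil.$$

Let $y_i=u_{k_i}$, and call $h_i=N_i\alpha_{k_i}$ the *duration* of block $i$. Then $h_i\to0$, $\sum_ih_i=\infty$, and $\sum_ie^{-cN_i}<\infty$ for every $c>0$. For large $i$ we have $k_{i+1}\le2k_i$, and $\alpha_k\ge\alpha_{k_i}/2$ on $I_i$.

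Block $i$ is *tame* if $\sum_{k\in I_i}\|s_k\|^2\le2N_i$. By Chernoff's bound, this fails with probability at most $e^{-cN_i}$. Here and below, $c>0$ depends only on $n$. In a tame block, $\sum_{k\in I_i}\alpha_k\|s_k\|\le2h_i$, so all queried points, including $y_{i+1}$, lie in $\mathbb B(y_i,2h_i)$.

The first lemma gives a descent inequality over blocks.

**Lemma 2.1.** *Suppose that A2 and A3 hold and $\sqrt k\,\delta_k\to0$. There is a sequence $\epsilon_i\to0$ such that, almost surely, all but finitely many blocks are tame and satisfy*

$$f(y_{i+1})\le f(y_i)-h_i\left(\frac{\|\nabla f(y_i)\|}{4\sqrt n}-\epsilon_i\right).\tag{4}$$

*Proof.* As in [6, Lemma 2.1], A2 and (3) give

$$f(u_{k+1})\le f(u_k)-\alpha_k|\langle\nabla f(u_k),s_k\rangle|+\tfrac L2\alpha_k^2\|s_k\|^2+2C\delta_k.\tag{5}$$

For a unit vector $w$ we have $E|\langle w,s_k\rangle|=\sqrt{2/(\pi n)}$. Conditioning on the iterations before block $i$, Chernoff's bound shows that

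$$\sum_{k\in I_i}|\langle\nabla f(y_i),s_k\rangle|\ge\frac{N_i}{2\sqrt n}\|\nabla f(y_i)\|$$

with probability at least $1-e^{-cN_i}$. By the Borel–Cantelli lemma, almost surely all late blocks are tame and satisfy this inequality. In these blocks, $\|\nabla f(u_k)-\nabla f(y_i)\|\le2Lh_i$. Summing (5) over $I_i$ gives (4) with $\epsilon_i=5Lh_i+2C\delta_{k_i}/\alpha_{k_i}$. □

We will use Bates's theorem [1]: if $n\ge2$ and the derivatives of $f:\mathbb R^n\to\mathbb R$ of order $n-1$ are locally Lipschitz, then the critical values of $f$ form a Lebesgue null set. For $n=1$, Sard's theorem gives the same conclusion for continuously differentiable $f$.

**Theorem 2.2.** *Suppose that A1–A3 hold and $\sqrt k\,\delta_k\to0$. Then $\nabla f(u_k)\to0$ almost surely in each of the following cases:*

*(a) $\sum_k\delta_k<\infty$;*

*(b) the oracle is memoryless and the distinct values of $\{\delta_k\}$ have a finite sum;*

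*(c) A∞ holds, and $n\le2$ or $f\in\mathcal C^n$.*

*Proof.* Fix an outcome for which the conclusion of Lemma 2.1 holds. We first show that $f(y_i)$ has a finite limit.

In case (a), inequality (3) gives

$$\sup_{l\ge k}f(u_l)-f(u_k)\to0.\tag{6}$$

In case (b), $f_\delta(u_k)$ does not increase while the tolerance equals $\delta$. During any part of that period, $f$ therefore rises by at most $2C\delta$, and (6) holds again. Together with A1, (6) gives a finite limit.

In case (c), let $a$ be a regular value of $f$. By coercivity, there is $b>0$ such that $\|\nabla f\|\ge b$ on $\{|f-a|\le b\}$. For large $i$, (4) gives $f(y_{i+1})\le f(y_i)+b$ in all cases, and $f(y_{i+1})\le f(y_i)$ when $|f(y_i)-a|\le b$. Hence $f(y_i)\le a$ implies $f(y_{i+1})\le a$. So no regular value lies strictly between the lower and upper limits of $f(y_i)$. Regular values are dense, and thus these limits coincide. If the limit were $+\infty$, then $\|y_i\|\to\infty$, and A∞ and (4) would make $f(y_i)$ eventually nonincreasing, a contradiction.

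Now suppose that $\|\nabla f(y_i)\|\ge2a>0$ for infinitely many $i$. For a large such $i$, let $i'$ be the first index with $h_i+\dots+h_{i'-1}\ge a/(2L)$. For $i\le l<i'$ we have $\|y_l-y_i\|\le a/L$, so $\|\nabla f(y_l)\|\ge a$. By (4),

$$f(y_{i'})\le f(y_i)-\frac{a^2}{16L\sqrt n},$$

which contradicts the convergence of $f(y_i)$. Hence $\nabla f(y_i)\to0$. Since $\|u_k-y_i\|\le2h_i$ for $k\in I_i$, the result follows from A2. □

## 3 Steering the Iterates with Small Errors

An error of size $a$ can reverse a comparison over a distance $\alpha$ if the slope of $f$ is much smaller than $a/\alpha$. We now turn this observation into a way of moving the iterates in a chosen direction. For a unit vector $w$, let

$$p_0=P(\langle w,s_k\rangle\le-1),\qquad\lambda=p_0^2/100.$$

These numbers depend only on $n$. We say that $f$ has *slope at most $\eta$ along $w$* on a set $X$ if

$$f(v')-f(v)\le\eta\|v'-v\|\quad\text{for all }v,v'\in X\text{ with }\langle v'-v,w\rangle\ge0.$$

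Fix positive nonincreasing *amplitudes* $a_k$ and, for each block, a family $\mathcal W_i$ of vector fields on $\mathbb R^n$. Block $i$ is *favorable* for $w$ if, on $\mathbb B(y_i,3h_i)$, every field in $\mathcal W_i$ is within $\lambda^2/4$ of $w$, and $f$ has slope along $w$ at most

$$\eta_i=\frac{\lambda^3}{4n}\,\frac{a_{k_{i+1}}}{\alpha_{k_i}}.\tag{7}$$

For now the oracle may be randomized. Some iterations may be declared *exceptional*, provided that this has probability at most $\lambda\|s_k\|$ conditionally on the past and on $s_k$. Iteration $k$ is *regular* for $w$ if it is not exceptional, $|\langle w,s_k\rangle|\ge\lambda$ and $\|s_k\|\le1/\lambda$. It is *strong* if, in addition, $\langle w,s_k\rangle\le-1$.

The oracle *steers* if, from some index on, every tame block that is favorable for a unit vector $w$ has two properties:

**P1.** Every regular iteration satisfies $\langle u_{k+1}-u_k,w\rangle\ge0$.

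**P2.** Of any two consecutive strong iterations, at least one changes the iterate.

These properties produce a drift along $w$.

**Lemma 3.1.** *Suppose that the oracle steers, and let $w_i$ be a unit vector determined before block $i$. For large $i$ there is an event $G_i$ with $P(G_i)\ge1-2e^{-cN_i}$ on which block $i$ is tame and, if it is favorable for $w_i$,*

$$\langle y_{i+1}-y_i,w_i\rangle\ge\lambda h_i.\tag{8}$$

*Proof.* Write $w=w_i$. Set $Z_k=|\langle w,s_k\rangle|$ if iteration $k$ is not regular, and $Z_k=0$ otherwise. Since $E\|s_k\|^2=1$, each of the three ways to violate regularity contributes at most $\lambda$ to the conditional mean of $Z_k$. The conditional probability of a strong iteration is at least $p_0-\lambda^2-\lambda\ge p_0/2$.

Split the block into pairs $(k,k+1)$ and put

$$X_k=\tfrac12\mathbf 1\{\text{both iterations are strong}\}-Z_k-Z_{k+1}.$$

Given the past, $X_k$ has mean at least $p_0^2/8-6\lambda\ge6\lambda$. It is also uniformly sub-Gaussian, because $|X_k|\le1+\|s_k\|+\|s_{k+1}\|$. By Azuma's inequality for sub-Gaussian differences, the sum over the $N_i/2$ pairs is at least $\lambda N_i$ with probability at least $1-e^{-cN_i}$.

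Let $G_i$ be the event that this occurs and the block is tame. If the block is also favorable, P1 and P2 give $\langle u_{k+2}-u_k,w\rangle\ge\alpha_{k_i}X_k$ for each pair. Summing proves (8). □

Our first steering oracle adds a sawtooth to $f$. Let $W^k$ be prescribed vector fields of norm at most one. At iteration $k$, partition $\mathbb R^n$ into a grid of cubes of side $2\sqrt n\,\alpha_k/\lambda$, with an independent uniform shift. Let $m_k(u)$ be the center of the cube containing $u$, and define

$$f_{\delta_k}(u)=f(u)-\frac{\lambda C\delta_k}{n\alpha_k}\big\langle W^k(m_k(u)),\,u-m_k(u)\big\rangle.\tag{9}$$

**Lemma 3.2.** *The oracle (9) satisfies A3 and steers with $a_k=C\delta_k$ and $\mathcal W_i=\{W^k:k\in I_i\}$, from an index independent of $f$ and of the fields.*

*Proof.* A3 follows from $\|u-m_k(u)\|\le n\alpha_k/\lambda$. Declare an iteration exceptional if its three points are not in one cube. A union bound over the coordinates shows that this has conditional probability at most $\lambda\|s_k\|_1/\sqrt n\le\lambda\|s_k\|$.

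Consider a regular iteration in a tame favorable block with $N_i\ge n/\lambda$. The center $m$ of the common cube lies in $\mathbb B(y_i,3h_i)$. Choose $\Delta=\pm\alpha_ks_k$ with $\langle w,\Delta\rangle>0$. Then $\langle w,\Delta\rangle\ge\lambda^2\|\Delta\|$, and so $\langle W^k(m),\Delta\rangle\ge\frac34\lambda^2\|\Delta\|$. For both $v=u_k-\Delta$ and $v=u_k$,

$$f_{\delta_k}(v+\Delta)-f_{\delta_k}(v)\le(\eta_i-3\eta_i)\|\Delta\|<0.$$

Thus $u_{k+1}=u_k+\Delta$, which proves P1 and P2. □

## 4 A Counterexample and the Sharp Conditions

To gain a height of order $\delta_k$ per iteration, we need, for every small $\eta$, a path of length $\mathcal O(1/\eta)$ along which the objective rises by one while its gradient is $\mathcal O(\eta)$. The next lemma obtains these paths from a construction of Whitney type.

Let $Q=[-2,2]^n$. Fix a smooth nondecreasing function $\theta$ with $\theta=0$ on $(-\infty,-1]$, $\theta=1$ on $[1,\infty)$, and $\theta'\ge\frac12$ on $[-\frac12,\frac12]$. Throughout, smooth means infinitely differentiable.

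**Lemma 4.1.** *Let $n\ge3$ and $n-1<\nu<n$. There are an integer $B\ge2$, constants $r,\kappa\in(0,1)$ and $A>0$ with $Br^\nu>1$, and a function $g:\mathbb R^n\to[0,1]$ in $\mathcal C^\nu$ with bounded first and second derivatives. There are also smooth oriented curves $\Gamma_\ell$, $\ell\ge1$, and points $q(t)\in Q$, indexed by the $t\in[0,1]$ with a finite base-$B$ expansion, such that $q(0)=-2e_1$, $q(1)=2e_1$, and:*

*(i) $g(u)=\theta(u^{(1)})$ within distance $\kappa$ of the complement of $Q$.*

*(ii) If $t$ is a multiple of $B^{-l}$, then $g=t$ on $\mathbb B(q(t),\kappa r^l)$.*

*(iii) If $t<t'$ are multiples of $B^{-\ell}$, then $\Gamma_\ell$ runs inside $Q$ from $q(t)$ to $q(t')$, along an arc of length at most $A\big((t'-t)(Br)^\ell+1\big)$.*

*(iv) On the open tube of radius $\kappa r^\ell$ around $\Gamma_\ell$, we have $\|\nabla g\|\le A(Br)^{-\ell}$.*

*(v) Each point of this tube has a unique nearest point on $\Gamma_\ell$. Its arclength coordinate $\sigma$ and the squared distance $d^2$ are smooth on the tube, have orthogonal gradients, and satisfy*

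$$\tfrac12\le\|\nabla\sigma\|\le2,\qquad\|\nabla^2\sigma\|\le Ar^{-\ell},\qquad\|\nabla^2d^2\|\le A.$$

*Proof.* Take $B=m^n$ and $r=1/(2m)$, with the integer $m$ so large that $Br^\nu=2^{-\nu}m^{n-\nu}>1$. Divide $Q$ into $B$ equal cubes with centers $z_0,\dots,z_{B-1}$. Put $S_b(u)=z_b+ru$ and $Q_b=S_b(Q)$. The cubes $Q_b$ are disjoint and lie in the interior of $Q$.

Choose pairwise disjoint smooth embedded arcs $\mathcal A_0,\dots,\mathcal A_B$ as follows. The arc $\mathcal A_b$ runs from $S_{b-1}(2e_1)$ to $S_b(-2e_1)$, except that $\mathcal A_0$ starts at $-2e_1$ and $\mathcal A_B$ ends at $2e_1$. Each arc is straight with direction $e_1$ near its endpoints. Apart from these endpoints, it lies in $\operatorname{int}Q\setminus\bigcup_bQ_b$. Such arcs exist by general position, since this open set is connected and $n\ge3$.

Let $g_0(u)=\theta(u^{(1)})$. Choose a smooth $g_1:\mathbb R^n\to[0,1]$ that equals $g_0$ near $\mathbb R^n\setminus\operatorname{int}Q$, equals $(b+g_0\circ S_b^{-1})/B$ near $Q_b$, and equals $b/B$ near $\mathcal A_b$. These prescriptions agree near the points where the sets meet, so a partition of unity gives $g_1$. Recursively, define

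$$g_{\ell+1}=\frac{b+g_\ell\circ S_b^{-1}}B\ \text{ on }Q_b,\qquad g_{\ell+1}=g_1\ \text{ elsewhere}.$$

Each $g_\ell$ is smooth with values in $[0,1]$. The derivatives of order $l$ of $g_{\ell+1}-g_\ell$ are $\mathcal O((Br^l)^{-\ell})$. Interpolating between the orders $n-1$ and $n$, we see that its derivatives of order $n-1$ have Hölder seminorm $\mathcal O((Br^\nu)^{-\ell})$ for the exponent $\nu-n+1$. Hence $g=\lim g_\ell$ belongs to $\mathcal C^\nu$ and has bounded derivatives up to order $n-1\ge2$.

Let $\Gamma_0=\mathbb Re_1$. Let $\Gamma_{\ell+1}$ consist of the two rays of $\Gamma_0$ outside $Q$, the arcs $\mathcal A_b$, and the curves $S_b(\Gamma_\ell\cap Q)$. Outside one compact subset of $\operatorname{int}Q$, we have $g=g_0$ and $\Gamma_\ell=\Gamma_0$ for all $\ell$. This gives (i) for small $\kappa$. It also gives a number $\kappa_0>0$ with two properties. First, $g$ is constant within distance $\kappa_0$ of each ray and of each $\mathcal A_b$. Second, within distance $2\kappa_0$ of $Q_b$,

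$$g=\frac{b+g\circ S_b^{-1}}B\qquad\text{and}\qquad\Gamma_{\ell+1}=S_b(\Gamma_\ell).\tag{10}$$

We take $\kappa\le\kappa_0/2$.

If $0.b_1\dots b_l$ is the shortest expansion of $t<1$, set $q(t)=S_{b_1}\circ\dots\circ S_{b_l}(-2e_1)$. Then (ii) follows from (i) and (10).

For (iv), we use induction from $\ell=0$, with $A\ge\sup\|\nabla g\|$. Consider a point in the tube around $\Gamma_{\ell+1}$. If it is close to a ray or to an arc $\mathcal A_b$, then $\nabla g=0$ there. Otherwise it is the image under some $S_b$ of a point in the tube around $\Gamma_\ell$, and (10) multiplies the gradient by $(Br)^{-1}$.

For (iii), note that $g_\ell$ is nondecreasing along $\Gamma_\ell$ and that $g_\ell(q(t))=t$. Call $S_{b_1}\circ\dots\circ S_{b_l}(Q)$ a cube of generation $l$. For $l\le\ell$, the ranges of $g_\ell$ on these cubes are consecutive intervals of length $B^{-l}$. The arc from $q(t)$ to $q(t')$ therefore meets at most $(t'-t)B^l+2$ of them. Each contributes length $\mathcal O(r^l)$, where we exclude its subcubes if $l<\ell$. Summing over $l\le\ell$ proves (iii), because $r<1<Br$.

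Finally, a ball of radius at most $\kappa_0$ either misses every $Q_b$, in which case $\Gamma_{\ell+1}=\Gamma_1$ in it, or lies in a region where (10) holds. By induction, in every ball of radius $\kappa_0r^\ell$ the curve $\Gamma_\ell$ coincides with a translate of $r^l\Gamma_1$ for some $0\le l<\ell$. The fixed curve $\Gamma_1$ is embedded and is straight outside a compact set. Applying the tubular neighborhood theorem to it and rescaling gives (v), after decreasing $\kappa$ and increasing $A$. □

Given $R\ge R_0:=10^3\lambda^{-4}$, our objective is

$$f(u)=g(u)+\int_{-\infty}^{\|u\|-10R-1}\theta(t)\,dt.\tag{11}$$

It belongs to $\mathcal C^\nu$, satisfies A1, A2 and A∞, has minimum value zero, and equals $g$ on $\mathbb B(0,10R)$. Define

$$q^-=-Re_1+2Re_2,\qquad q^+=3e_1+2Re_2,\qquad\mathcal U=\mathbb B(q^-,R/2).$$

Note that $f=0$ on $\mathcal U$. We will lead the iterates from $q^-$ to $q(0)$, up through $Q$ to $q(1)$, then to $q^+$, and down the steep slope back to $q^-$.

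Fix nonincreasing amplitudes with $\sum_ka_k=\infty$ and an integer $K\ge2$. Since $\nu>2$, we can also fix $\beta$ with $\frac1{2(\nu-1)}<\beta<\frac12$. Set

$$T_j=K^{10j},\qquad\rho_j=T_j^{-\beta},\qquad H_j=DK^3\sqrt{T_j},$$

$$\mu_j=\min\{1,T_ja_{2T_{j+1}}\},\qquad\bar\eta_j=\frac{\lambda^3\mu_j}{4nD\sqrt{T_j}}.$$

*Stage $j$* consists of the blocks with $T_j\le k_i<T_{j+1}$. From now on, implicit constants may depend on $n,\nu,D,K$, but not on $j$ or $R$. For large $j$, the blocks of stage $j$ satisfy

$$\eta_i\ge\bar\eta_j,\qquad h_i=\mathcal O(j^2T_j^{-1/2})=o(\rho_j).\tag{12}$$

Those with $K^3T_j\le k_i<K^7T_j$ cover all $k\in[2K^3T_j,K^7T_j)$, so their total duration is at least $H_j$. Moreover, the sum of $a_k$ over $[2T_{j+1},2T_{j+2})$ is at most $2K^{20}T_ja_{2T_{j+1}}$. Hence $\sum_j\mu_j=\infty$.

A *guide* for stage $j$, from $q_j$ to $q_{j+1}$, consists of a number $\Lambda_j\le\lambda H_j/5$ and a continuous function $V_j$ on an open set $\Omega_j$, smooth except at $q_{j+1}$. Writing $\mathcal S_j=\{u\in\Omega_j:V_j(u)\le\Lambda_j\}$, we require:

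**S1.** $\mathcal S_j$ contains $\mathbb B(q_j,\rho_j)$ and $\mathbb B(q_{j+1},\rho_j)$, and its $\rho_j$-neighborhood lies in $\Omega_j\cap\mathbb B(0,10R)$.

**S2.** $V_j(u)\ge\frac12\|u-q_{j+1}\|$ on $\Omega_j$, and $V_j(u)\le3\|u-q_{j+1}\|$ on $\mathbb B(q_{j+1},\rho_j)$.

**S3.** For $u\ne q_{j+1}$, we have $\|\nabla V_j(u)\|\ge\frac12$ and

$$\|\nabla^2V_j(u)\|=\mathcal O\left(\frac{\|\nabla V_j(u)\|}{\min\{\rho_j,\|u-q_{j+1}\|\}}\right).$$

**S4.** For each $y\in\mathcal S_j\setminus\{q_{j+1}\}$, there is a unit vector $w(y)$ within $\lambda^2/8$ of $-\nabla V_j(y)/\|\nabla V_j(y)\|$ along which $f$ has slope at most $\bar\eta_j$ on $\mathbb B(y,\rho_j)$.

A *drop* is a stage with $q_j=q^+$, $q_{j+1}=q^-$, $V_j(u)=\|u-q^-\|$ and $\Lambda_j=R+4$. The next lemma shows that nonsummable amplitudes allow infinitely many drops.

**Lemma 4.2.** *There is $J$, independent of $R$, with the following property. If $j_0\ge J$ and $10R\le\lambda H_{j_0}$, then the stages $j\ge j_0$ have guides such that $\mathcal S_{j_0}=\mathcal U$ and infinitely many stages are drops.*

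*Proof.* Consider first $V_j(u)=\|u-q_{j+1}\|$ on $\mathbb R^n$, which satisfies S2 and S3. It gives a guide whenever $\|q_j-q_{j+1}\|+\rho_j\le\Lambda_j\le2R$, the ball $\mathbb B(q_{j+1},\Lambda_j+\rho_j)$ lies in $\mathbb B(0,10R)$, and $f$ is constant on that ball. We use such a guide in stage $j_0$, with both endpoints equal to $q^-$ and $\Lambda_{j_0}=R/2$. By Lemma 4.1(i), we can also traverse the segments $[q^-,q(0)]$ and $[q(1),q^+]$ in finitely many such stages, using pieces of length at most $\kappa/4$ and $\Lambda_j=\kappa/2$.

For a drop, S1–S3 are clear, and $f(u)=\theta(u^{(1)})$ on $\mathbb B(q^-,R+5)$. Let $y\in\mathcal S_j$. If $y^{(1)}<-2$, then $f$ is constant on $\mathbb B(y,\rho_j)$. Otherwise,

$$\left\|\frac{y-q^-}{\|y-q^-\|}-e_1\right\|^2\le2-2\,\frac{R-2}{R+4}\le\frac{\lambda^4}{64},$$

and $f$ has slope at most zero along $w(y)=-e_1$. This proves S4.

It remains to climb from $q(0)$ to $q(1)$. Suppose that $q_j=q(t)$ with $t<1$. If $\mu_j<j^{-2}$, we wait, taking $q_{j+1}=q_j$. Otherwise we take

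$$q_{j+1}=q(t'),\qquad t'=\min\{1,t+B^{-l_j}\},$$

where $l_j$ is the least integer with $B^{-l_j}\le c_*\mu_j$, and $c_*\in(0,1)$ is a constant chosen below. The waiting stages contribute a finite amount to $\sum_j\mu_j=\infty$. Hence every climb reaches $t=1$ after finitely many stages.

All heights reached by stage $j$ have $\mathcal O(\ln j)$ digits. By Lemma 4.1(ii), for large $j$ the function $f$ is constant on $\mathbb B(q_j,2\rho_j)$. So a waiting stage has a guide of the first kind, with $\Lambda_j=\rho_j$.

For a climbing stage, let $\ell$ be the least integer with $A(Br)^{-\ell}\le\bar\eta_j$. Then $\ell$ grows at least linearly in $j$, so $t$ and $t'$ are multiples of $B^{-\ell}$. Also,

$$r^{-\ell(\nu-1)}\le(Br)^\ell=\mathcal O(\sqrt{T_j}/\mu_j)=\mathcal O(j^2\sqrt{T_j}).$$

By the choice of $\beta$,

$$j\rho_j=o(r^\ell).\tag{13}$$

Let $\Lambda_j$ be $3\rho_j$ plus the length of the arc of $\Gamma_\ell$ from $q_j$ to $q_{j+1}$. Lemma 4.1(iii) gives $\Lambda_j=\mathcal O(c_*\sqrt{T_j}+1)$. We fix $c_*$ so small that $\Lambda_j\le\lambda H_j/5$ for large $j$.

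Let $\Omega_j$ be the tube around $\Gamma_\ell$, and normalize $\sigma(q_{j+1})=0$. The function $\chi(x)=\theta(x-2)e^x$ vanishes for $x\le1$, equals $e^x$ for $x\ge3$, and satisfies $\chi'\ge0$ and $|\chi''|=\mathcal O(1+\chi')$. Define

$$U=\sqrt{\sigma^2+d^2},\qquad V_j=U+\rho_j\,\chi\!\left(\frac d{\rho_j}\right)+\rho_j\,\chi\!\left(\frac\sigma{2\rho_j}\right).$$

The last two terms vanish on the balls of radius $\rho_j$ around $q_j$ and $q_{j+1}$. Together with $\|\nabla\sigma\|\le2$ and $\|u-q_{j+1}\|\le|\sigma|+d$, this proves S2 and the first part of S1. On $\mathcal S_j$ we have $d=\mathcal O(j\rho_j)$ and $-\Lambda_j\le\sigma\le\mathcal O(j\rho_j)$. Thus $\mathcal S_j$ lies within $\mathcal O(j\rho_j)$ of the arc. Now (13) gives the rest of S1, and Lemma 4.1(iv) gives S4 with $w(y)=-\nabla V_j(y)/\|\nabla V_j(y)\|$.

For S3, Lemma 4.1(v) gives $\frac12\le\|\nabla U\|\le2$ and $\|\nabla^2U\|=\mathcal O(1/U+r^{-\ell})$. The two added terms only enlarge the components of $\nabla U$ in the orthogonal directions $\nabla d$ and $\nabla\sigma$. Therefore

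$$\|\nabla V_j\|\ge\max\left\{\tfrac12,\ \chi'(d/\rho_j),\ \tfrac14\chi'(\sigma/(2\rho_j))\right\}.$$

We have $\|\nabla^2d\|=\mathcal O(1/\rho_j)$ where $d\ge\rho_j$, and $\|\nabla^2\sigma\|=\mathcal O(1/\rho_j)$ by (13). So the Hessians of the added terms are $\mathcal O(\|\nabla V_j\|/\rho_j)$, which proves S3.

Repeating the route $q^-\to q(0)\to q(1)\to q^+\to q^-$ completes the proof. □

We now turn the guides into vector fields. Let

$$\rho_j'=\rho_{j+1}/100,\qquad\mathcal R_j=\mathcal S_j\setminus\mathbb B(q_{j+1},\rho_j').$$

Choose a smooth cutoff $\psi_j:\mathbb R^n\to[0,1]$ with gradient $\mathcal O(1/\rho_j)$, equal to one within $\rho_j'/4$ of $\mathcal R_j$ and to zero beyond distance $\rho_j'/2$. Set $W_j=-\psi_j\nabla V_j/\|\nabla V_j\|$, extended by zero. This field is smooth and has norm at most one. By S3, its derivative is $\mathcal O(1/\rho_j)$.

The next lemma shows that the iterates follow the route. It leaves room for gradual changes between fields, which Section 5 needs.

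**Lemma 4.3.** *In the setting of Lemma 4.2, with $J$ large enough independently of $R$, suppose that the oracle steers in all blocks from stage $j_0$ on. Suppose that, in each block $i$ of each stage $j$, all fields in $\mathcal W_i$ equal $W_j$*

*(a) outside $\mathbb B(q_j,\rho_j/2)$, if $k_i<K^3T_j$;*

*(b) everywhere, if $K^3T_j\le k_i<K^7T_j$;*

*(c) on $\mathbb B(q_{j+1},\rho_{j+1}/4)$, if $k_i\ge K^7T_j$.*

*Apply Lemma 3.1 with $w_i=w(y_i)$ if $y_i\in\mathcal R_j$, and $w_i=e_1$ otherwise. If stage $j_0$ starts in $\mathcal U$ and all events $G_i$ occur from then on, then $\{u_k\}$ is bounded and*

$$\liminf_{k\to\infty}f(u_k)=0,\qquad\limsup_{k\to\infty}f(u_k)=1,\qquad\|\nabla f(u_k)\|\ge\tfrac12\ \text{ infinitely often}.\tag{14}$$

*Proof.* Suppose that $y_i\in\mathcal R_j$ and that all fields in $\mathcal W_i$ equal $W_j$ on $\mathbb B(y_i,3h_i)$. By S3, (12) and Grönwall's inequality,

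$$\|\nabla V_j(u)-\nabla V_j(y_i)\|=o(1)\,\|\nabla V_j(y_i)\|$$

on this ball. By S4 and (12), the block is favorable for $w_i$. Since $\|y_{i+1}-y_i\|\le2h_i$, inequality (8) yields

$$V_j(y_{i+1})\le V_j(y_i)-\big(\lambda-\lambda^2/4-o(1)\big)h_i\|\nabla V_j(y_i)\|\le V_j(y_i)-\frac{\lambda h_i}4.\tag{15}$$

On the other hand, S2 gives

$$y_i\in\mathbb B(q_{j+1},\rho_j')\quad\Longrightarrow\quad y_{i+1}\in\mathcal S_j\ \text{ and }\ V_j(y_{i+1})\le6\rho_j'.\tag{16}$$

Assume that stage $j$ starts in $\mathcal S_j$. In phase (a), if $\|y_i-q_j\|\le\frac34\rho_j$, then $y_{i+1}\in\mathcal S_j$ by S1. Otherwise (15) or (16) applies. So the points $y_i$ stay in $\mathcal S_j$.

Phase (b) has duration at least $H_j$, and $\lambda H_j/4>\Lambda_j$. By (15), some $y_i$ in this phase lies in $\mathbb B(q_{j+1},\rho_j')$. Thereafter (15) and (16) keep $V_j(y_i)\le6\rho_j'$ for the rest of the stage. This includes phase (c), because $V_j(y_i)\le6\rho_j'$ implies

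$$\|y_i-q_{j+1}\|+3h_i\le12\rho_j'+3h_i\le\rho_{j+1}/4.$$

Hence stage $j+1$ starts in $\mathbb B(q_{j+1},\rho_{j+1})\subset\mathcal S_{j+1}$.

By induction, all iterates from stage $j_0$ on lie in $\mathbb B(0,10R)$, where $0\le f\le1$. Each drop starts with $f=1$ and ends with $f=0$. In between, the points $y_i$ cross the strip $|u^{(1)}|\le\frac12$ in steps of length at most $2h_i$, inside a ball on which $f=\theta(u^{(1)})$. The blocks that start in the strip therefore have total duration at least $\frac14$ and satisfy $\|\nabla f(y_i)\|\ge\frac12$. □

We can now state the counterexample.

**Theorem 4.4.** *Let $n\ge3$ and $2\le\nu<n$. There are $f\in\mathcal C^\nu$ satisfying A1, A2 and A∞, and a ball $\mathcal U$ of global minimizers, with the following property. Given $C,D>0$, $\gamma\in(0,1)$, $u_0\in\mathcal U$ and strictly decreasing tolerances with $\sum_k\delta_k=\infty$, there is a memoryless oracle satisfying A3 for which, with probability at least $1-\gamma$, the iterates are bounded and (14) holds. Moreover,*

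$$\limsup_{k\to\infty}E\big(\|\nabla f(u_k)\|\big)>0.$$

*Proof.* Increasing $\nu$ if necessary, assume that $\nu>n-1$. Take (11) with $R=R_0$, and let $K=2$ and $a_k=C\delta_k$. Choose $j_0$ so large that Lemmas 3.2, 4.2 and 4.3 apply and the sum of $2e^{-cN_i}$ over all blocks from stage $j_0$ on is at most $\gamma$.

Before stage $j_0$, let the oracle return $f(u)-C\delta_k$ on $\mathcal U$ and $f(u)$ elsewhere. The iterates then remain in $\mathcal U$. During stage $j\ge j_0$, use (9) with $W^k=W_j$. All the events $G_i$ occur with probability at least $1-\gamma$ over the directions and the grid shifts. By Fubini's theorem, we can fix the shifts so that this still holds over the directions alone. The tolerances are distinct, so the resulting oracle is memoryless; for all other tolerances it returns exact values. Lemma 4.3 gives the first claim.

For this oracle, (15) applies from the first block of a drop until the iterates reach $\mathbb B(q^-,\rho_j')$. Let $\mathcal I$ be the shortest initial run of blocks of the drop whose duration exceeds $4(R+4)/\lambda$. This deterministic set has duration at most $5R/\lambda$ and contains the crossing of the strip. Hence

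$$\sum_{i\in\mathcal I}h_iE\big(\|\nabla f(y_i)\|\big)\ge\frac{1-\gamma}8.$$

So every drop contains an index with $E(\|\nabla f(y_i)\|)\ge(1-\gamma)\lambda/(40R)$. □

Combining this with Section 2 gives the characterization.

**Theorem 4.5.** *Let $n\ge1$, $\nu\ge2$ and $D>0$, and let $\{\delta_k\}$ be positive and strictly decreasing. The following statements are equivalent.*

*(i) Algorithm 1 satisfies $\nabla f(u_k)\to0$ almost surely for every $f\in\mathcal C^\nu$ satisfying A1, A2 and A∞, every oracle satisfying A3, and every $u_0$.*

*(ii) Either $\nu\ge n$ and $\sqrt k\,\delta_k\to0$, or $\nu<n$ and $\sum_k\delta_k<\infty$.*

*The equivalence also holds if (i) is restricted to memoryless oracles.*

*Proof.* A decreasing summable sequence satisfies $k\delta_k\to0$. Hence Theorem 2.2 shows that (ii) implies (i). For $\nu<n$, the converse follows from Theorem 4.4.

It remains to show that (i) fails if $\sqrt k\,\delta_k\ge a>0$ for all $k$ in an infinite set $\mathcal K$. Take $f(u)=\frac12\|u\|^2$ and the oracle (9) with $W^k\equiv e_1$. Apply Lemma 3.1 with $w_i=e_1$. By the Borel–Cantelli lemma and Fubini's theorem, we can fix the shifts so that, almost surely, all but finitely many $G_i$ occur.

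For $k\in\mathcal K$, the blocks with $k/4\le k_i<k_{i+1}\le k$ satisfy $\eta_i\ge\lambda^3Ca/(8nD)$. If $u_k\to0$, these blocks are all favorable for $e_1$ when $k$ is large. Their total duration tends to infinity, so (8) contradicts $u_k\to0$. Thus, almost surely, $\nabla f(u_k)=u_k$ does not tend to zero. □

**Remark 4.6.** *For the tolerances (2), the numbers $\mu_j$ in the proof of Theorem 4.4 are bounded away from zero. Each round trip then takes a bounded number of stages, so the first $T$ iterations contain $\Omega(\ln T)$ ascents from $f=0$ to $f=1$. By (3), no oracle can produce more than $2C\sum_{k<T}\delta_k=\mathcal O(\ln T)$ such ascents.*

## 5 Application to Model-Free Steady-State Optimization

In [6], the objective is the steady-state cost $F(x^*(u),u)$ of a system $x_{t+1}=\varphi(x_t,u)$, where $x^*(u)$ is the fixed point of $\varphi(\cdot,u)$. The cost $F$ is differentiable and nonnegative, and two assumptions are made:

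**A4.** The maps $\varphi(\cdot,u)$ have a common Lipschitz constant $L_\varphi<1$.

**A5.** The functions $F(\cdot,u)$ have a common Lipschitz constant $L_F$.

Under these assumptions, the following procedure satisfies A3 [6, Lemma 3.4].

**Algorithm 2.** Steady-state oracle of [6], with input $u$ and tolerance $\delta$

**Step 0.** Let $x_0$ be the present state of the system.

**Step 1.** Iterate $x_{t+1}=\varphi(x_t,u)$ until $\|x_{t+1}-x_t\|\le\delta$.

**Step 2.** Return $F(x_{t+1},u)$ and leave the system in the state $x_{t+1}$.

Each call is thus *warm-started* from the previous one. Algorithm 1 with this oracle and the tolerances (2) is Algorithm 3 of [6]. We allow any nonincreasing tolerances with

$$0<\underline c\le(k+1)\delta_k\le\bar c,\tag{17}$$

and we consider the linear system

$$x_{t+1}=\tfrac12(x_t+u),\qquad x_t,u\in\mathbb R^n.\tag{18}$$

It satisfies A4, and $x^*(u)=u$.

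Let $\omega:(0,\infty)\to[0,1]$ be smooth, with $\omega(s)=1/\ln(1/s)$ for $s\le\frac14$ and $\omega(s)=0$ for $s\ge1$. Given a field $W(u,\tau)$ of norm at most one, define

$$F(x,u)=1+f(u)+\omega(\|z\|)\,\big\langle W\big(u,\log_K(1/\|z\|)\big),\,z\big\rangle,\qquad z=x-u,\tag{19}$$

where the last term is zero if $z=0$. The steady-state objective is $1+f$.

The lag $z$ at the end of a call reveals the direction of the last input change and the order of magnitude of $k$. The next lemma shows that this is enough for steering.

**Lemma 5.1.** *Suppose that (17) holds and $K\ge\max\{2,\bar c,4/\underline c\}$. Then Algorithm 2, applied to (18) and (19), steers with no exceptional iterations and with*

$$a_k=\frac{\underline c}{4(k+1)\ln(k+2)},\qquad\mathcal W_i=\{W(\cdot,\tau):|\tau-\log_Kk_i|\le1\}.$$

*It does so from an index independent of $f$, $W$ and the initial state.*

*Proof.* During a call, each time step halves the lag, and $\|x_{t+1}-x_t\|$ is the norm of the new lag. So the final lag has norm at most $\delta$. If the initial lag has norm greater than $\delta$, the final lag has the same direction and its norm lies in $(\delta/2,\delta]$.

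Consider a tame block that is favorable for $w$. Suppose that a call in iteration $k\in I_i$ changes the input by a vector $\Delta$ with

$$\|\Delta\|\ge\lambda\alpha_{k_i}/2,\qquad|\langle w,\Delta\rangle|\ge\lambda^2\|\Delta\|.\tag{20}$$

Its initial lag is $-\Delta+\mathcal O(1/k_i)$. For large $i$, its final lag $z$ therefore satisfies

$$\frac{\delta_k}2<\|z\|\le\delta_k,\qquad\left\|\frac z{\|z\|}+\frac\Delta{\|\Delta\|}\right\|\le\frac{\lambda^2}4.$$

In particular, $k_i/\bar c\le1/\|z\|\le4k_i/\underline c$, so the field used in (19) belongs to $\mathcal W_i$. Also, $\omega(\|z\|)\|z\|\ge a_k$ for large $i$. Put $\xi=\lambda^2a_{k_{i+1}}/2$. It follows that the error of the call is at most $-\xi$ if $\langle w,\Delta\rangle>0$, and at least $\xi$ if $\langle w,\Delta\rangle<0$.

In a regular iteration, the second and third calls change the input by $\alpha_ks_k$ and $-2\alpha_ks_k$. Both changes satisfy (20). Call the trial point with the larger component along $w$ the *forward point*. Its error is at most $-\xi$, while the other trial point has error at least $\xi$. By the slope condition, the true value at the forward point exceeds each of the other two true values by at most

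$$2\eta_i\alpha_{k_i}/\lambda=\xi/n<2\xi.$$

Hence the other trial point is never selected, which proves P1.

Finally, suppose that iterations $k$ and $k+1$ are strong and $u_{k+1}=u_k$. The first call of iteration $k+1$ changes the input by $\alpha_ks_k$, which satisfies (20) and has a negative component along $w$. Its error is thus at least $\xi$. The forward point of iteration $k+1$ then has the strictly smallest returned value, which proves P2. □

**Theorem 5.2.** *Let $n\ge3$, $2\le\nu<n$ and $\gamma\in(0,1)$. Fix $u_0\in\mathbb R^n$, $D>0$ and nonincreasing tolerances satisfying (17), for instance (2). There is a nonnegative, continuously differentiable cost $F$ for the system (18) such that A4 and A5 hold, and the steady-state objective belongs to $\mathcal C^\nu$ and satisfies A1, A2 and A∞. For every initial state, with probability at least $1-\gamma$, Algorithm 1 with the warm-started oracle has bounded iterates, its objective values do not converge, and its gradient norms are at least $1/2$ infinitely often.*

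*Proof.* Assume without loss of generality that $\nu>n-1$. The amplitudes in Lemma 5.1 are decreasing and nonsummable. Choose an integer $K$ as in that lemma, with $K^3\ge240/(\lambda\gamma)$.

The thresholds in Lemmas 4.2, 4.3 and 5.1 do not depend on $R$. Choose $j_0$ beyond them, and so large that the sum of $2e^{-cN_i}$ from stage $j_0$ on is at most $\gamma/2$ and

$$R:=12D\sqrt{T_{j_0}}/\gamma\ge R_0.$$

Then $10R\le\lambda H_{j_0}$. Let $f$ be given by (11), with the guides of Lemma 4.2 and their fields $W_j$. The system (18) is invariant under simultaneous translations of $x$ and $u$, so we may assume that $u_0=q^-$.

Choose smooth cutoffs $\zeta_j:\mathbb R^n\to[0,1]$ with gradient $\mathcal O(1/\rho_j)$, equal to one on $\mathbb B(q_j,\rho_j/4)$ and to zero outside $\mathbb B(q_j,\rho_j/2)$. Set $W(\cdot,\tau)=W_{j_0}$ for $\tau\le10j_0+5$. For $j>j_0$ and $|s|\le5$, set

$$W(\cdot,10j+s)=W_{j-1}+\big[(1-\zeta_j)\,\theta(2s+3)+\zeta_j\,\theta(2s-3)\big](W_j-W_{j-1}).$$

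Thus the field changes from $W_{j-1}$ to $W_j$ first away from $q_j$, during $\tau\in[10j-2,10j-1]$, and then near $q_j$, during $\tau\in[10j+1,10j+2]$. In the three phases of stage $j$, the families $\mathcal W_i$ involve only values of $\tau$ in

$$[10j-1,10j+4],\qquad[10j+2,10j+8],\qquad[10j+6,10j+11],$$

respectively. Hence conditions (a)–(c) of Lemma 4.3 hold.

Define $F$ by (19). Its last term has absolute value at most one, so $F\ge0$. The field $W$ is smooth, $\partial_\tau W$ is bounded, and $\partial_uW=\mathcal O(K^{\beta\tau})$ for $\tau\ge0$. As a function of $(z,u)$, the last term of (19) therefore has partial derivatives of size

$$\mathcal O\big(\omega(\|z\|)+\|z\|\,|\omega'(\|z\|)|\big)\ \text{ in }z,\qquad\mathcal O(\|z\|^{1-\beta})\ \text{ in }u.$$

The first bound is uniform, which gives A5. Both bounds tend to zero as $z\to0$, and the term itself is $o(\|z\|)$. Hence $F$ is continuously differentiable.

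At most $2T_{j_0}$ iterations precede stage $j_0$, and

$$E\Big(\sum_{k<2T_{j_0}}\alpha_k\|s_k\|\Big)\le3D\sqrt{T_{j_0}}=\frac{\gamma R}4.$$

By Markov's inequality, stage $j_0$ starts in $\mathcal U$ with probability at least $1-\gamma/2$. The conclusion follows from Lemmas 5.1, 3.1 and 4.3. □

For tolerances that change rarely, the warm start is what causes the failure.

**Corollary 5.3.** *Let $\delta_k=2^{-\lceil\log_2(k+1)\rceil}$, and take the system and cost given by Theorem 5.2. With warm starts, the gradients fail to converge to zero with probability at least $1-\gamma$. If the system is reset to one fixed state before every call, they converge to zero almost surely.*

*Proof.* These tolerances satisfy (17), which gives the first statement. With resets the oracle is memoryless, and the distinct tolerances sum to two. Theorem 2.2(b) gives the second statement. □

**Remark 5.4.** *When resets are impossible, it suffices to divide the tolerances (2) by $\ln^2(k+3)$. Under A1, A2, A4 and A5, Theorem 2.2(a) then gives almost sure convergence of the gradients to zero in every dimension. The bound (1) remains valid, since the tolerances only become smaller. For a given initial distance to the steady state, the bound on the time steps per call in [6, Lemma 3.6] increases by only $2\ln\ln(k+3)/|\ln L_\varphi|$.*

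## 6 Conclusion

We characterized the strictly decreasing tolerances for which ISTP, with stepsizes $D/\sqrt{k+1}$, drives the gradient to zero almost surely under A1–A3 and A∞. The condition is $\sqrt k\,\delta_k\to0$ when the order of smoothness is at least the dimension, and summability otherwise. On this class, the best-iterate convergence proved in [6] extends to almost sure convergence of the gradients for $n\le2$. For $n\ge3$ it does not, even on a linear contracting system.

Our counterexamples start in a region of global minimizers and succeed with any prescribed probability below one. We do not know whether a single instance can cause cycling almost surely from every starting point. It would also be interesting to find the corresponding conditions for direct-search methods with adaptive stepsizes.
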